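\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\Mr}{\mathcal{M}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\SK}{\mathcal{S}_K^{PI}}
\newcommand{\vY}{\mathbf{Y}}
\newcommand{\vE}{\mathbf{E}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\hs}{\hat{\mathbf{s}}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vT}{\mathbf{T}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
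\newcommand{\mnorm}[1]{\lVert#1\rVert_{\mV^{-1}}}
\newcommand{\card}[1]{\lvert#1\rvert}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\Crit}{Crit}
\DeclareMathOperator{\EDkhi}{EDkhi}

\begin{document}

\begin{center}
{\Large\sc A short proof of the oracle inequality\\[2pt]
for shift detection on a phylogeny}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}
\bigskip

{\bf Summary.} Abrupt changes in the evolution of a trait can be modeled as
shifts of a Gaussian process on a phylogenetic tree. Bastide, Mariadassou and
Robin choose the number of shifts with a penalized criterion, and show that the
resulting estimator satisfies an oracle inequality. Their proof calls on a model
selection theorem of Baraud, Giraud and Huet, in which an implicitly defined
penalty is controlled through the tails of Fisher distributions. We give a
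complete proof that uses only orthogonal projections and the Laplace transform
of a chi-square variable. The penalty is bounded by inserting the inequality
$x\le e^{x/e}$ in the equation that defines it. The constant obtained is explicit
and depends only on the multiplier of the penalty. The same argument proves the
general theorem on which the original proof relies.

\section{Introduction}

\subsection{Motivations: Choosing the Number of Shifts}

When a lineage enters a new ecological niche, the optimal value of a trait may
change, and all the descendants of that lineage inherit the change.
\citet{bastide2017} locate such shifts from measurements on $n$ living species.
Once the selection strength is fixed, this is a variable selection problem in a
Gaussian linear model, with one variable per branch and an unknown noise level.
Extra shifts can only improve the fit, so their number $K$ has to be penalized.

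The main statistical guarantee of that article is its
Proposition~4.1.\footnote{Statements of \citet{bastide2017} are quoted from the
arXiv version.} It bounds the risk of the selected estimator by a constant times
the best trade-off between the squared bias of a model and a term of order
$(K+2)\log n$. Our aim is to prove this result from first principles.

\subsection{Scope of this article}

\paragraph{State of the Art.}
Oracle inequalities for Gaussian model selection were obtained by
\citet{birge2001} when the variance is known, and by \citet{baraud2009} when it
is not. \citet{bastide2017} decorrelate the observations, compute the dimension
of their models through an equivalence between parsimony and linear
independence, and then apply Corollary~1 of \citet{baraud2009}.

That corollary has two ingredients. The first one, Theorem~2 there, bounds the
risk in terms of the penalty. The second one, Proposition~4 there, bounds the
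penalty, which is known only as the root $\EDkhi$ of an equation (see
Definition~\ref{def:edkhi}). For $d\ge2$ and $N\ge6$, it reads
\begin{equation}\label{eq:old}
\EDkhi[d,N,e^{-L}]\le d\left[1+e^{\frac{2\Delta}{N+2}}
\sqrt{\Bigl(1+\frac{2d}{N+2}\Bigr)\frac{2\Delta}{d}}\,\right]^2,
\qquad \Delta=\frac{L+\log5+1/N}{1-5/N},
\end{equation}
with a separate bound for $d=1$. This is the technical part of the argument: the
equation is rewritten with tail probabilities of Fisher variables, which must
then be estimated, and the estimate inverted. Later risk bounds for the same kind
of penalty \citep{giraud2008,baraud2014} take the bound on the penalty from that
article, and we know of no proof of the oracle inequality that does without it.

\paragraph{Our contribution.}
First, we replace \eqref{eq:old}, and all the analysis behind it, with a one-line
computation (Lemma~\ref{lem:pen}). The equation defining the penalty involves a
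\emph{difference} of independent chi-square variables. If it is not turned into a
\emph{ratio}, its Laplace transform factorizes, and the resulting inequality can
be solved for the penalty in closed form. No tail probability and no case
distinction is needed.

Second, we set aside, once for all the models, the noise along the true mean and
along the root direction (Lemma~\ref{lem:risk}). A model with $K$ shifts is then
left with $K$ degrees of freedom. A single argument thus covers the penalty as it
is written in \citet{bastide2017}, with $K$ degrees of freedom, and the one that
the theorem of \citet{baraud2009} prescribes, with $K+2$.

Third, no result on parsimony or identifiability is used. The tree enters only
through its number of branches and through the direction of its root.

The remaining ideas are not ours. Apart from the common directions,
Lemma~\ref{lem:risk} is a form of Theorem~2 of \citet{baraud2009}, who introduced
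the comparison of two independent chi-square variables on which it rests.
Adjoining the true mean to each model is a standard device
\citep[see][Chapter~2]{giraud2015}, and bounding a function by an exponential
before integrating is the method of \citet{chernoff1952}.

\paragraph{Outline.}
Section~\ref{sec:model} describes the models and the criterion.
Section~\ref{sec:lemmas} proves the two lemmas. Section~\ref{sec:selection}
combines them, first on a tree, and then for an arbitrary collection of linear
models.

\section{Statistical Modeling}\label{sec:model}

\subsection{Linear Regression on a Tree}

\paragraph{Tree and Observations.}
The tree is rooted and has $n$ tips. Each internal node has two children or more,
so there are at most $2n-2$ branches. For a node $i$, let $\vT_i\in\{0,1\}^n$ be
the indicator vector of the tips of the sub-tree rooted at $i$. For the root,
this is the constant vector $\one$. We observe
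\begin{equation}\label{eq:model}
\vY=\vs+\gamma\vE,\qquad \vE\sim\Normal(0,\mV),
\end{equation}
where $\vs\in\R^n$ and $\gamma>0$ are unknown, and $\mV$ is a known positive
definite matrix. An Ornstein-Uhlenbeck process with a stationary root and a known
selection strength $\alpha$ gives $V_{ij}=e^{-\alpha\dist(i,j)}$. For a Brownian
motion with a fixed root, $V_{ij}$ is the time of evolution shared by tips $i$
and $j$. We write $\mnorm{\mathbf{a}}^2=\mathbf{a}^T\mV^{-1}\mathbf{a}$.

\paragraph{Models.}
An allocation $\eta$ of $K_\eta$ shifts is a set made of the root and of $K_\eta$
other nodes, each standing for the branch that leads to it. Its model is
$S_\eta=\Span(\vT_i,\ i\in\eta)$. We denote by $\hs_\eta$ and $\vs_\eta$ the
projections of $\vY$ and $\vs$ on $S_\eta$ for the norm $\mnorm{\cdot}$.

\citet{bastide2017} work with a set $\SK$ of parsimonious allocations of $K$
shifts, one for each partition of the tips that such allocations induce. For our
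purposes, $\SK$ can be \emph{any} non-empty set of allocations of $K$ shifts. We
use only the following immediate facts:
\begin{equation}\label{eq:facts}
\one\in S_\eta,\qquad \dim S_\eta\le K_\eta+1,\qquad \card{\SK}\le(2n)^K .
\end{equation}

\paragraph{Maximal Dimension.}
The collection of models is $\Mr=\bigcup_{K=0}^{p-1}\SK$, where the integer $p$
satisfies
\begin{equation}\label{eq:p}
1\le p\le n/\Lambda,\qquad\text{with}\quad \Lambda=2+\log(2n).
\end{equation}
This is impossible for $n\le3$, so $\Lambda\ge2+\log8$. Hence, for $K\le p-1$,
\begin{equation}\label{eq:half}
\Lambda\ge4\qquad\text{and}\qquad K+2\le2p\le n/2 .
\end{equation}

\subsection{Penalized Criterion}

Throughout, $X_d$ and $X'_N$ are independent chi-square variables with $d$ and
$N$ degrees of freedom, $X_0=0$, and $x_+=\max(x,0)$.

\begin{definition}[\citealp{baraud2009}]\label{def:edkhi}
For integers $d,N\ge1$ and $0<q\le1$, $\EDkhi[d,N,q]=Nt$, where $t\ge0$ is the
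solution of
\begin{equation}\label{eq:edkhi}
\Esp\bigl[(X_d-tX'_N)_+\bigr]=dq .
\end{equation}
\end{definition}

The left-hand side decreases continuously and strictly from $d$ to $0$, so $t$
exists and is unique. We extend the definition with $\EDkhi[0,N,q]=0$, for which
\eqref{eq:edkhi} still holds.

\paragraph{Penalty.}
Fix $A>1$ and, for $0\le K\le p-1$, an integer $d_K\in\{K,K+2\}$. Set
\begin{equation}\label{eq:pen}
\begin{aligned}
L_K&=\log\card{\SK}+2\log(K+2),\\
\pen(K)&=A\,\frac{n-K-1}{n-K-2}\,\EDkhi[d_K,\,n-K-2,\,e^{-L_K}].
\end{aligned}
\end{equation}
Proposition~4.1 of \citet{bastide2017} is stated with $d_K=K$. The general
penalty of \citet{baraud2009}, for a model of dimension $K+1$, has $d_K=K+2$.

\paragraph{Selection Rule.}
Let $\hs_K$ be the vector closest to $\vY$ among the $\hs_\eta$, $\eta\in\SK$,
and let $\hat K$ minimize
\begin{equation}\label{eq:crit}
\Crit_{LS}(K)=\mnorm{\vY-\hs_K}^2\left(1+\frac{\pen(K)}{n-K-1}\right)
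\end{equation}
over $0\le K\le p-1$. Ties are broken in any measurable way. The likelihood form
of the criterion, $\Crit_{LL}=\frac n2\log(\Crit_{LS}/n)$, has the same
minimizers.

\section{Penalty and Risk Bounds}\label{sec:lemmas}

\subsection{Size of the Penalty}

\begin{lemma}[Bound on $\EDkhi$]\label{lem:pen}
Let $d\ge0$ and $N\ge1$ be integers, $L\ge0$, and $t=\EDkhi[d,N,e^{-L}]/N$. Then
\[
t\le\frac e2\left(e^{2(L+d)/N}-1\right).
\]
\end{lemma}

\begin{proof}
We may assume $d\ge1$, as $t=0$ otherwise. We have $x_+\le e^{x/e}$ for all real
$x$, and $\Esp[e^{\lambda X_d}]=(1-2\lambda)^{-d/2}$ for $\lambda<1/2$. By
\eqref{eq:edkhi} and independence,
\[
e^{-L}\le\Esp\bigl[(X_d-tX'_N)_+\bigr]
\le\Esp\bigl[e^{X_d/e}\bigr]\,\Esp\bigl[e^{-tX'_N/e}\bigr]
=(1-2/e)^{-d/2}\,(1+2t/e)^{-N/2}.
\]
Since $1-2/e\ge e^{-2}$, this gives $(1+2t/e)^{N/2}\le e^{L+d}$.
\end{proof}

\subsection{Risk of the Selected Estimator}

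In the next lemma the noise is standard and the projections are Euclidean. The
spaces $G$ and $F_\eta$ play no part in the selection rule, so they may depend on
$\vs$.

\begin{lemma}[Risk Bound with Common Directions]\label{lem:risk}
Let $\vY=\vs+\vE$ with $\vE\sim\Normal(0,\mI_n)$, and let $(S_\eta)_{\eta\in\Mr}$
be a finite or countable family of subspaces of $\R^n$. Given $A>1$ and numbers
$t_\eta\ge0$, assume that $\hat\eta$ minimizes
\[
c(\eta)=(1+At_\eta)\norm{\vY-\hs_\eta}^2 .
\]
Let $G$ and $F_\eta\supset G+S_\eta+\R\vs$ be non-random subspaces, and set
\[
k_\eta=\dim F_\eta-\dim G,\qquad \nu_\eta=n-\dim F_\eta,\qquad
\Sigma=\sum_{\eta\in\Mr}\Esp\bigl[(X_{k_\eta}-t_\eta X'_{\nu_\eta})_+\bigr].
\]
Then, for every $\eta\in\Mr$,
\[
\Bigl(1-\frac1A\Bigr)\Esp\norm{\vs-\hs_{\hat\eta}}^2
\le(1+At_\eta)\norm{\vs-\vs_\eta}^2+A\,(nt_\eta+\dim G+\Sigma).
\]
\end{lemma}

\begin{proof}
Let $Z$, $U_\eta$ and $W_\eta$ be the squared norms of the projections of $\vE$
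on the orthogonal spaces $G$, $F_\eta\cap G^\perp$ and $F_\eta^\perp$. For each
$\eta$, they are independent chi-square variables with $\dim G$, $k_\eta$ and
$\nu_\eta$ degrees of freedom.

The error $\vh=\hs_\eta-\vs$ lies in $F_\eta$, and $\vY-\hs_\eta=\vE-\vh$.
Moreover,
$2\langle\vE,\vh\rangle=2\langle\Proj_{F_\eta}\vE,\vh\rangle
\le A(Z+U_\eta)+\norm{\vh}^2/A$. Therefore
\[
\norm{\vE-\vh}^2\ge\norm{\vE}^2-A(Z+U_\eta)+(1-1/A)\norm{\vh}^2
\qquad\text{and}\qquad
\norm{\vE-\vh}^2\ge W_\eta .
\]
Adding the first inequality to $At_\eta$ times the second, we get
\[
(1-1/A)\norm{\vs-\hs_\eta}^2\le c(\eta)-\norm{\vE}^2+AZ+A(U_\eta-t_\eta W_\eta).
\]
This holds for all $\eta$ simultaneously, and in particular for $\hat\eta$. As
$c(\hat\eta)\le c(\eta)$ for any fixed $\eta$,
\[
(1-1/A)\norm{\vs-\hs_{\hat\eta}}^2
\le c(\eta)-\norm{\vE}^2+AZ+A\sum_{\eta'\in\Mr}(U_{\eta'}-t_{\eta'}W_{\eta'})_+ .
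\]
Take expectations, using $\Esp\norm{\vE}^2=n$ and
$\Esp[c(\eta)]\le(1+At_\eta)(\norm{\vs-\vs_\eta}^2+n)$.
\end{proof}

\section{Model Selection}\label{sec:selection}

\subsection{Shifts on a Tree}

\begin{theorem}[Oracle Inequality]\label{th:main}
Consider model \eqref{eq:model}, with $p$ satisfying \eqref{eq:p}. Let $A>1$, and
let $\hat K$ minimize \eqref{eq:crit} with the penalty \eqref{eq:pen}. Then
\[
\Esp\left[\frac{\mnorm{\vs-\hs_{\hat K}}^2}{\gamma^2}\right]
\le\frac{74A^2}{A-1}\;\inf_{\eta\in\Mr}
\left\{\frac{\mnorm{\vs-\vs_\eta}^2}{\gamma^2}
+(K_\eta+1)\bigl(2+\log(2n)\bigr)\right\}.
\]
\end{theorem}

This contains Proposition~4.1 of \citet{bastide2017}. That statement assumes
$p\le\min(\kappa n/\Lambda,\,n-7)$ for some $\kappa<1$, has an unspecified
constant $C(A,\kappa)$, and has the larger remainder $(K_\eta+2)(3+\log n)$.

\begin{proof}
Apply $\gamma^{-1}\mV^{-1/2}$ to $\vY$, to $\vs$ and to the models. This leaves
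the selection unchanged and turns $\mnorm{\cdot}/\gamma$ into the Euclidean norm.
The noise is now standard, and by \eqref{eq:facts} all the models contain the
non-zero vector $\mathbf{v}=\mV^{-1/2}\one$. Set
\[
t_K=\frac{\EDkhi[d_K,\,n-K-2,\,e^{-L_K}]}{n-K-2}.
\]
Then $\Crit_{LS}(K)=(1+At_K)\norm{\vY-\hs_K}^2$, so
$\hs_{\hat K}=\hs_{\hat\eta}$ with $\hat\eta$ as in Lemma~\ref{lem:risk}, for
$t_\eta=t_{K_\eta}$.

\emph{Bound on $t_K$.} From \eqref{eq:facts}, \eqref{eq:half} and
$2\log x\le x$,
\[
L_K+d_K\le K\log(2n)+2(K+2)=K\Lambda+4\le(K+1)\Lambda .
\]
Let $u=(K+1)\Lambda/n$, so that $u\le1$ by \eqref{eq:p}. As $n-K-2\ge n/2$,
Lemma~\ref{lem:pen} and convexity give
$t_K\le\frac e2(e^{4u}-1)\le\frac e2(e^4-1)\,u\le73u$. Thus
\[
t_K\le73\qquad\text{and}\qquad nt_K\le73(K+1)\Lambda .
\]

\emph{Bound on $\Sigma$.} Let $G$ be a two-dimensional subspace containing
$\mathbf{v}$ and $\vs$. For $\eta\in\SK$, the spaces $G$ and $S_\eta$ share
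$\mathbf{v}$, so $G+S_\eta$ lies in a space $F_\eta$ of dimension exactly $K+2$.
Then $k_\eta=K\le d_K$ and $\nu_\eta=n-K-2$. Since $X_K$ is stochastically at
most $X_{d_K}$, equation \eqref{eq:edkhi} bounds the term of $\Sigma$ indexed by
$\eta$ by $d_Ke^{-L_K}$. Hence
\[
\Sigma\le\sum_{K=0}^{p-1}\card{\SK}\,(K+2)\,e^{-L_K}
=\sum_{K=0}^{p-1}\frac1{K+2}\le\log n ,
\]
and $\dim G+\Sigma\le\Lambda$.

With these bounds, Lemma~\ref{lem:risk} gives, for every $\eta\in\Mr$,
\[
(1-1/A)\,\Esp\norm{\vs-\hs_{\hat K}}^2
\le74A\left\{\norm{\vs-\vs_\eta}^2+(K_\eta+1)\Lambda\right\}.\qedhere
\]
\end{proof}

\begin{remark}
With $d_0=0$, the original definition of $\EDkhi$ assigns no value to $\pen(0)$,
and we took $\pen(0)=0$. This convention is not essential. The model without
shifts has $k_\eta=0$ and contributes nothing to $\Sigma$, so the proof holds for
any $t_0\in[0,73\Lambda/n]$.
\end{remark}

\begin{remark}
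We have not optimized the constant $74$. Lemma~\ref{lem:pen} gives the order of
magnitude of the penalty, which is all that the oracle inequality requires. As a
numerical approximation of $\EDkhi$, the bound \eqref{eq:old} can be sharper.
\end{remark}

\subsection{General Collections of Models}

The two lemmas also yield the result that \citet{bastide2017} import as their
Theorem~4.1. The assumption $N_\eta\ge7$ made there can be weakened to
$N_\eta\ge2$.

\begin{theorem}[\citealp{baraud2009}, Corollary~1]\label{th:general}
Let $\vY=\vs+\gamma\vE$ with $\vE\sim\Normal(0,\mI_n)$, and let
$(S_\eta)_{\eta\in\Mr}$ be a finite or countable family of subspaces, of
dimensions $D_\eta$, with $N_\eta=n-D_\eta\ge2$. Let $A>1$, $\kappa<1$, and let
$L_\eta\ge0$ be weights such that $\max(L_\eta,D_\eta)\le\kappa n$ and
$\Omega'=\sum_{\eta}(D_\eta+1)e^{-L_\eta}<\infty$. Assume that $\hat\eta$
minimizes $\norm{\vY-\hs_\eta}^2(1+\pen(\eta)/N_\eta)$, where
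\[
\pen(\eta)=A\,\frac{N_\eta}{N_\eta-1}\,\EDkhi[D_\eta+1,\,N_\eta-1,\,e^{-L_\eta}].
\]
Then, with $c_\kappa=\frac e2(e^{8/(1-\kappa)}-1)$,
\[
\Esp\left[\frac{\norm{\vs-\hs_{\hat\eta}}^2}{\gamma^2}\right]
\le\frac{2c_\kappa A^2}{A-1}\left[\inf_{\eta\in\Mr}
\left\{\frac{\norm{\vs-\vs_\eta}^2}{\gamma^2}+\max(L_\eta,D_\eta)\right\}
+\Omega'\right].
\]
\end{theorem}

\begin{proof}
Rescale so that $\gamma=1$. In Lemma~\ref{lem:risk}, take
$t_\eta=\pen(\eta)/(AN_\eta)$, $G=\{0\}$, and $F_\eta\supset S_\eta+\R\vs$ of
dimension $D_\eta+1$. Then $\Sigma=\Omega'$ by \eqref{eq:edkhi}. Let
$u=(L_\eta+D_\eta+1)/(2n)\le1$. As $N_\eta-1\ge N_\eta/2\ge(1-\kappa)n/2$,
Lemma~\ref{lem:pen} and convexity give $t_\eta\le c_\kappa u$. Since
$1\le L_\eta+e^{-L_\eta}\le L_\eta+\Omega'$, we obtain
\[
t_\eta\le c_\kappa\qquad\text{and}\qquad
nt_\eta\le\frac{c_\kappa}2\bigl(3\max(L_\eta,D_\eta)+\Omega'\bigr).
\]
The result follows from Lemma~\ref{lem:risk} and $c_\kappa\ge1$.
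\end{proof}

\end{document}
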